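\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algorithmic}

\newcommand{\mb}[1]{\mathbb{#1}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\ten}[1]{\boldsymbol{\mathcal{#1}}}
\newcommand{\tenh}[1]{\widehat{\boldsymbol{\mathcal{#1}}}}
\newcommand{\Xopt}{\tenh{X}_{\mathrm{opt}}}
\newcommand{\rank}{\mathsf{rank}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{Randomized Tucker Approximations that Preserve\\ Polynomial Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Binary, categorical and count tensors lose their structure under low-rank compression. Even when the core of a Tucker decomposition is taken from the data, the approximation itself has arbitrary real entries. We show that this loss can be avoided, at a price that is polynomial in the target rank and independent of the size of the tensor. Given a tensor with bounded integer entries and a degree $q\ge2$, our randomized polynomial-time algorithm returns a low-rank tensor whose entries, which may be vectors, satisfy every polynomial equation of degree at most $q$ that the entries of the data satisfy. When $m$ modes are compressed, their ranks are $\Ot(r^{q+1})$. The expected number of wrong entries is $\Ot(r^{qm})$ times the squared error of the best \emph{unconstrained} approximation of rank $r$. In particular, a binary tensor that is close to low multilinear rank is close to a binary tensor of low multilinear rank. We also prove that both exponents are optimal for every $q$, provided one mode is left uncompressed. With a smaller exponent in the rank, no error bound independent of the size exists. A smaller exponent in the error requires ranks exponential in a power of $r$.
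\end{abstract}

\section{Introduction}
Many of the tensors that arise in data analysis are discrete. A knowledge base records whether two entities stand in a relation, an email corpus records how often one person used a word in writing to another, and a survey records one of several possible answers. Such tensors are commonly compressed in the Tucker format by the HOSVD~\cite{hosvd} or the STHOSVD~\cite{sthosvd}. These algorithms are accurate, but their output is no longer data of the same kind. Its entries can be fractional or negative, and rounding them generally destroys the low rank.

Minster, Saibaba and Kilmer~\cite{msk} introduced \emph{structure-preserving} Tucker decompositions with such data in mind. Their core is a subtensor of the input, so binary data give a binary core and counts give a core of counts. The structure stops at the core, however, and disappears when the factor matrices are applied. In this paper, we ask whether the approximation itself can have the structure of the data. In the simplest case, if a binary tensor is close to a real tensor of multilinear rank $r$, must it be comparably close to a binary tensor of low multilinear rank? Clustering the slices gives a positive answer with ranks exponential in $r$ (Section~\ref{ssec:variants}). We give a positive answer with polynomial ranks, for every structure described by polynomial equations on the entries, and we determine the price in terms of the degree of the equations.

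\paragraph{Contributions and Contents}
Section~\ref{sec:background} collects the background. In Section~\ref{sec:alg}, we present the algorithm and prove the main result, Theorem~\ref{thm:main}. For equations of degree $q\ge2$, integer entries bounded by $M$, and $m$ compressed modes of size $I$, it gives
\[
\text{ranks }\ \Ot\big(r\min\{r^{q},\log I\}\big)\qquad\text{and error factor }\ \Ot(r^{qm}).
\]
The error factor compares the number of wrong entries with the squared error of the best real approximation of rank $r$. The notation $\Ot$ hides powers of $\log(rM)$ and constants that depend on $q$ and $m$. Binary and categorical data correspond to $q=2$. No incoherence or noise model is assumed, and the algorithm needs only the degree of the equations. In Section~\ref{sec:lower}, we prove matching lower bounds. For a tensor with $d$ modes, the exponent $q+1$ in the rank and the exponent $q(d-1)$ in the error, obtained with $m=d-1$, are the best possible for constraints of degree $q$. For the particular alphabets $\{0,\dots,M\}$, the bounds determine the rank exponent, and the error exponent per mode, to within one.

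\paragraph{Related Work}
The error bound in~\cite[Section 5]{msk} grows with the mode sizes. Zhang, Fornace and Lindsey~\cite{zfl} removed this dependence, again for approximations with unconstrained entries. Work on binary matrix factorization~\cite{dan,fomin} compares with the best discrete factorization, and work on $\ell_0$ low-rank approximation~\cite{bkw} compares with the best approximation in Hamming distance. Neither guarantee is relative to the truncated SVD. Closest in spirit are the stability theorems for Boolean functions. A Boolean function that is close to low degree~\cite{fkn,ks,kk}, or to a function with few Fourier coefficients~\cite{gossw}, is close to a Boolean function with that property. These theorems concern a fixed basis on a highly symmetric domain, whereas our factor matrices are arbitrary. We know of no published bound for binary approximants in which both the rank and the error factor are polynomial in $r$ and independent of the size.

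Several of our tools are borrowed. We use the column selection theorem of Guruswami and Sinop~\cite{gs}, the pigeonhole argument for subset sums as in~\cite{es}, and the standard linearization of polynomials by monomials as in~\cite{alon}. Random choices of pivots appear in decoding~\cite{bk} and in rank testing~\cite{krs}. The lower bound on the error follows the polynomial method of Nisan and Szegedy~\cite{ns} and Razborov's application of it to set disjointness~\cite{razborov}, which we adapt to several modes.

\section{Background}\label{sec:background}
In this section, we fix the notation, describe the constraints to be preserved, and recall two results on subset selection.

\subsection{Notation and preliminaries}
We write $[n]=\{1,\dots,n\}$. To allow vector-valued entries, we consider tensors $\ten{X}\in\mb{R}^{I_1\times\dots\times I_d\times k}$ and say that $\ten{X}$ has $d$ modes and $k$ channels. For $\mat{i}=(i_1,\dots,i_d)$, the vector $\ten{X}[\mat{i}]\in\mb{R}^k$ is the \emph{record} at position $\mat{i}$. Ordinary tensors have $k=1$, and their records are their entries. We write $\ten{X}[J_1\times\dots\times J_d]$ for a subtensor, $\mat{X}_{(j)}$ for the mode-$j$ unfolding, and $\times_j$ for the mode-$j$ product. The columns of $\mat{X}_{(j)}$ are the mode-$j$ fibers of all $k$ channels, and its rank is the \emph{rank in mode $j$}. Finally,
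\[
\dist(\ten{X},\ten{Y})=\#\{\mat{i}:\ten{X}[\mat{i}]\ne\ten{Y}[\mat{i}]\}.
\]

\paragraph{Polynomial constraints}
A set $\Sigma\subseteq\mb{R}^k$ has \emph{degree $q$} if it is the common zero set of some polynomials of degree at most $q$. A tensor is \emph{$\Sigma$-valued} if all its records lie in $\Sigma$. The alphabet $\{0,\dots,M\}$ has degree $M+1$. One-hot vectors, permutation matrices, and binary vectors subject to exclusions $y_ay_b=0$ or implications $y_a(1-y_b)=0$ form sets of degree two. If $\Sigma\subset\mb{Z}^k$ is finite, any two $\Sigma$-valued tensors satisfy
\begin{equation}\label{eqn:equiv}
\dist(\ten{X},\ten{Y})\le\|\ten{X}-\ten{Y}\|_F^2\le \mathsf{diam}(\Sigma)^2\,\dist(\ten{X},\ten{Y}).
\end{equation}

For a set $Y$ of vectors, let $\cl_q(Y)$ be the common zero set of all polynomials of degree at most $q$ that vanish on $Y$. It is the smallest set of degree $q$ containing $Y$, and $\cl_q(\emptyset)=\emptyset$. If $\nu(\mat{y})$ denotes the vector of all monomials of degree at most $q$ in the entries of $\mat{y}$, then
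\begin{equation}\label{eqn:closure}
\mat{y}\in\cl_q(Y)\quad\Longleftrightarrow\quad\nu(\mat{y})\in\mathrm{span}\{\nu(\mat{y}'):\mat{y}'\in Y\}.
\end{equation}

\paragraph{Best approximation}
We compress the modes $1,\dots,m$, where $1\le m\le d$, with target ranks $r_1,\dots,r_m\ge1$. Let $\Xopt$ be a real tensor closest to $\ten{X}$ in the Frobenius norm among those of rank at most $r_j$ in each mode $j\le m$. Its entries are not constrained. By the Eckart--Young theorem,
\begin{equation}\label{eqn:delta}
\Delta_j^2(\ten{X})\equiv\sum_{i>r_j}\sigma_i^2(\mat{X}_{(j)})\le\|\ten{X}-\Xopt\|_F^2\qquad j=1,\dots,m.
\end{equation}

\subsection{Subset selection}
The following is~\cite[Theorem 1.1]{gs} with $2r-1$ columns. If $\rank(\mat{X})<2r$, one simply takes a basis among the columns.

\begin{theorem}[Guruswami and Sinop]\label{thm:gs}
Given a real matrix $\mat{X}$ and an integer $r\ge1$, a deterministic polynomial-time algorithm finds a matrix $\mat{C}$ consisting of at most $2r-1$ columns of $\mat{X}$ such that
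$\|\mat{X}-\mat{C}\mat{C}^\dagger\mat{X}\|_F^2\le2\sum_{i>r}\sigma_i^2(\mat{X})$.
\end{theorem}

We also need the classical maximum volume argument; see~\cite{gtz}.

\begin{lemma}\label{lem:maxvol}
If $\ten{Y}\neq 0$ has rank $R_j$ in mode $j$ for $j\le m$, then $\ten{Y}=\ten{G}\bigtimes_{j=1}^m\mat{A}_j$, where $\ten{G}$ is a subtensor of $\ten{Y}$ and the entries of $\mat{A}_j\in\mb{R}^{I_j\times R_j}$ lie in $[-1,1]$.
\end{lemma}
\begin{proof}
Let the columns of $\mat{Q}_j$ be a basis for the range of $\mat{Y}_{(j)}$, and let $\mat{P}_j^\top$ select $R_j$ rows that maximize $|\det(\mat{P}_j^\top\mat{Q}_j)|$. By Cramer's rule, the entries of $\mat{A}_j=\mat{Q}_j(\mat{P}_j^\top\mat{Q}_j)^{-1}$ lie in $[-1,1]$. Since $\mat{A}_j\mat{P}_j^\top\mat{Y}_{(j)}=\mat{Y}_{(j)}$, we can take $\ten{G}=\ten{Y}\bigtimes_{j=1}^m\mat{P}_j^\top$.
\end{proof}

\section{Constraint-preserving decompositions}\label{sec:alg}
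In this section, the entries of $\ten{X}$ are integers of absolute value at most $M$, where $M\ge1$ is an integer. For a target rank $r$ and a degree $q\ge2$, we set
\begin{equation}\label{eqn:params}
\ell=\lceil 6r\log_2(4rM)\rceil,\qquad\kappa=\binom{\ell+q}{q}+\ell^2 .
\end{equation}
Thus $\ell\ge12$, $\ell=\Ot(r)$ and $\kappa=\Ot(r^q)$. We write $\ell_j$ and $\kappa_j$ for the values at $r=r_j$.

\subsection{Algorithm}
The algorithm has two stages. The first forms a Tucker approximation $\ten{Z}$ whose core is a subtensor of $\ten{X}$, as in~\cite{msk}. Its factor matrices are chosen to reproduce the data exactly wherever a least squares residual is small. The second stage divides $\ten{Z}$ into blocks and overwrites each block that violates the constraints. The difficulty lies in the choice of blocks. There must be few of them, to keep the rank low, and yet a violation must be unlikely to spoil a large block.

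We first describe the treatment of one unfolding $\mat{X}\in\mb{Z}^{I\times J}$. Let $\mat{E}=\mat{X}-\mat{C}\mat{C}^\dagger\mat{X}$ be the residual from Theorem~\ref{thm:gs}. Given a row $i$ and a set of rows $S$, we call column $c$ \emph{clean} for $(i,S)$ if
\[
|e_{ic}|<\tfrac12\qquad\text{and}\qquad\sum_{s\in S}|e_{sc}|<\tfrac12 .
\]
A vector $\mat{a}\in\mb{R}^I$ \emph{represents row $i$ over $S$} if it is supported on $S$ and $x_{ic}=\sum_{s\in S}a_sx_{sc}$ for every column $c$ that is clean for $(i,S)$.

Algorithm~\ref{alg:select} grows two sets of pivot rows. The pivots in $S$ are used to represent the other rows. The pivots in $B$ serve as witnesses, in the sense that a polynomial equation that holds for their representing vectors holds for those of all finished rows. The set $U$ holds the rows that are not yet represented, and $V$ holds the rows that are represented but not yet finished.

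\begin{algorithm}[!ht]
\caption{$[\mat{\Pi},\text{classes}]=\text{Select}(\mat{X},r,q)$}\label{alg:select}
\begin{algorithmic}[1]
\REQUIRE integer matrix $\mat{X}$ with $I$ rows, target rank $r$, degree $q$
\ENSURE $\mat{\Pi}\in\mb{R}^{I\times I}$ and a partition of $[I]$ into classes
\STATE Compute $\mat{E}$. Set $U\leftarrow[I]$ and $V,S,B\leftarrow\emptyset$
\FOR{$t=1,2,\dots$}
\STATE For each $i\in U$ that can be represented over $S$, fix a representing vector $\mat{a}_i$ and move $i$ to $V$\label{line:rep}
\STATE Remove from $V$ each $i$ with $\mat{a}_i\in\cl_q\{\mat{a}_b:b\in B\}$\label{line:cl}
\STATE Set $W_t\leftarrow U\cup V$. If $W_t=\emptyset$, leave the loop
\STATE Draw one row of $W_t$ at random, with weight $1/\ell$ on each row of $U$ and weight $1$ on each row of $V$
\STATE Add this row to $S$ if it lies in $U$, and to $B$ if it lies in $V$
\ENDFOR
\STATE Let $\mat{\Pi}$ have rows $\mat{a}_1^\top,\dots,\mat{a}_I^\top$
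\STATE Put row $i$ in class $\lfloor\log_2|W_{\tau(i)}|\rfloor$, where $\tau(i)$ is the last $t$ with $i\in W_t$
\end{algorithmic}
\end{algorithm}

The sets $W_t$ decrease, and $W_1=[I]$ because $\cl_q(\emptyset)=\emptyset$. A row added to $S$ can be represented by its own coordinate vector, so it leaves $U$ in the next pass. Similarly, a row added to $B$ leaves $V$ in the next pass. Hence the loop ends after $|S|+|B|\le2I$ draws. Algorithm~\ref{alg:main} applies this procedure to each mode independently.

\begin{algorithm}[!ht]
\caption{Constraint-preserving HOSVD}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE integer tensor $\ten{X}$, target ranks $r_1,\dots,r_m$, degree $q$
\ENSURE approximation $\tenh{X}$
\FOR{$j=1:m$}
\STATE $[\mat{\Pi}_j,\text{classes of mode }j]=\text{Select}(\mat{X}_{(j)},r_j,q)$
\ENDFOR
\STATE Form $\ten{Z}=\ten{X}\bigtimes_{j=1}^m\mat{\Pi}_j$
\STATE Divide the positions into blocks, each the product of one class in every mode $j\le m$ and one index in every mode $j>m$
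\STATE On each block where all records of $\ten{Z}$ lie in $\cl_q(\text{records of }\ten{X})$, set $\tenh{X}=\ten{Z}$
\STATE Fill every other block of $\tenh{X}$ with copies of one record of $\ten{X}$
\end{algorithmic}
\end{algorithm}

\paragraph{Computational Cost}
Line~\ref{line:rep} of Algorithm~\ref{alg:select} solves at most $I$ linear systems. By~\eqref{eqn:closure}, membership in a closure is a test of linear dependence. After rescaling the monomials, $\langle\nu(\mat{y}),\nu(\mat{y}')\rangle=(1+\mat{y}^\top\mat{y}')^q$, so the test can be made on a Gram matrix without forming $\nu$. The number of arithmetic operations is therefore polynomial in $q$ and in the number of entries of $\ten{X}$. We have not tried to optimize it.

\subsection{Error Analysis}
We begin by bounding the number of pivots. This is the only step that uses integrality.

\begin{lemma}\label{lem:size}
In every run of Algorithm~\ref{alg:select}, $|S|<\ell$ and $|B|\le\binom{\ell+q}{q}$.
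\end{lemma}
\begin{proof}
Suppose that $s_1,\dots,s_\ell$ are added to $S$, in this order. The corresponding rows of $\mat{C}$ have $2^\ell$ subset sums, which take at most $(2\ell M+1)^{2r}$ values. With $y=4rM\ge4$, we have $\ell\le6.5\,r\log_2y$, and so $2\ell M+1\le3.5\,y\log_2y<y^3$. Hence $(2\ell M+1)^{2r}<y^{6r}\le2^\ell$, and two subset sums coincide. Subtracting them gives an index $u$ and coefficients $\epsilon_v\in\{0,\pm1\}$ with
\[
\mat{C}(s_u,:)=\sum_{v<u}\epsilon_v\,\mat{C}(s_v,:).
\]
The columns of $\mat{X}-\mat{E}$ lie in the range of $\mat{C}$, so for every column $c$,
\[
x_{s_uc}-\sum_{v<u}\epsilon_vx_{s_vc}=e_{s_uc}-\sum_{v<u}\epsilon_ve_{s_vc}.
\]
The left side is an integer. If $c$ is clean for $(s_u,\{s_1,\dots,s_{u-1}\})$, the right side has absolute value less than one, and both sides vanish. Thus row $s_u$ can be represented over $\{s_1,\dots,s_{u-1}\}$. It would then have left $U$ in line~\ref{line:rep} before being drawn, a contradiction.

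By line~\ref{line:cl} and~\eqref{eqn:closure}, the vectors $\nu(\mat{a}_b)$ with $b\in B$ are linearly independent. They are supported on the monomials of degree at most $q$ in the $|S|$ variables indexed by $S$, which gives the second bound.
\end{proof}

The next lemma attaches to each row the pivots on which its class depends. Its last part says that, on average, no single row is depended upon by many others.

\begin{lemma}\label{lem:select}
For a row $i$ in class $\gamma$, let $S(i)$ be the set of rows added to $S$ at the steps $t$ with $|W_t|\ge2^\gamma$. Let $B(i)$ consist of $i$ and the rows added to $B$ at these steps. Then the following hold.
\begin{enumerate}
\item[(a)] If $i'$ is in the same class as $i$, then $\mat{a}_{i'}\in\cl_q\{\mat{a}_b:b\in B(i)\}$.
\item[(b)] If $b\in B(i)$, then $\mat{a}_b$ is supported on $S(i)$, and $(\mat{\Pi}\mat{X})_{bc}=x_{bc}$ for every column $c$ with
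\[
4e_{bc}^2+4\ell\sum_{s\in S(i)}e_{sc}^2<1.
\]
\item[(c)] For every fixed row $v$,
\[
\mb{E}\,\#\{i:v\in B(i)\}\le2\kappa\qquad\text{and}\qquad\mb{E}\,\#\{i:v\in S(i)\}\le2\kappa/\ell .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The steps with $|W_t|\ge2^\gamma$ form an initial segment, which contains $\tau(i')$ for every $i'$ in class $\gamma$. Row $i'$ is removed in pass $\tau(i')+1$, when only the pivots of the steps $t\le\tau(i')$ have been drawn. This proves (a). It also shows that $\mat{a}_i$ was fixed over a subset of $S(i)$. The same holds for every other $b\in B(i)$, since $\mat{a}_b$ was fixed before $b$ was added to $B$. By the Cauchy--Schwarz inequality and $|S(i)|<\ell$, a column satisfying the inequality in (b) is clean for $(b,S')$ for every $S'\subseteq S(i)$. This proves (b).

For (c), we first count the rows $i$ whose initial segment contains a given step $t$. Such a row lies in $W_{\tau(i)}$, and $|W_{\tau(i)}|<2|W_t|$. Since the sets $W_1,W_2,\dots$ are nested, there are fewer than $2|W_t|$ such rows.

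Now condition on the history before the draw at step $t$, and let $w_t=|U|/\ell+|V|$ be the total weight. Row $v$ is added to $B$ with probability at most $1/w_t$, and to $S$ with probability at most $1/(\ell w_t)$. Put $\Lambda=\mb{E}\sum_t|W_t|/w_t$, where the sum is over all draws. Then
\[
\mb{E}\,\#\{i:v\in B(i)\}\le1+2\Lambda,\qquad\mb{E}\,\#\{i:v\in S(i)\}\le2\Lambda/\ell .
\]
Under the same conditioning,
\[
\frac{|W_t|}{w_t}=\frac{|V|}{w_t}+\ell\,\frac{|U|/\ell}{w_t}=\Pr(\text{step $t$ enlarges }B)+\ell\Pr(\text{step $t$ enlarges }S).
\]
Summing over $t$ gives $\Lambda=\mb{E}|B|+\ell\,\mb{E}|S|$, which is at most $\kappa-1$ by Lemma~\ref{lem:size}.
\end{proof}

We can now prove the main result.

\begin{theorem}[Constraint-preserving HOSVD]\label{thm:main}
Let $\ten{X}\in\mb{Z}^{I_1\times\dots\times I_d\times k}$ have entries of absolute value at most $M$. Let $\tenh{X}$ be the output of Algorithm~\ref{alg:main} with target ranks $r_1,\dots,r_m$ and degree $q\ge2$. Then every polynomial of degree at most $q$ that vanishes on all records of $\ten{X}$ vanishes on all records of $\tenh{X}$, and
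\[
\rank(\widehat{\mat{X}}_{(j)})\le\ell_j\min\{\kappa_j,\,1+\log_2I_j\}\qquad j=1,\dots,m.
\]
Furthermore, the expected error satisfies
\[
\mb{E}\,\dist(\ten{X},\tenh{X})\le18\Big(\prod_{j=1}^m2\kappa_j\Big)\max_{j\le m}\Delta_j^2(\ten{X})\le18\Big(\prod_{j=1}^m2\kappa_j\Big)\|\ten{X}-\Xopt\|_F^2 .
\]
\end{theorem}
\begin{proof}
The first claim holds by construction. For the rank, consider a mode-$j$ fiber of $\tenh{X}$ restricted to one class. It is either constant or the restriction of a vector in the range of $\mat{\Pi}_j$. Since $\mat{\Pi}_j$ has fewer than $\ell_j$ nonzero columns, these restrictions span a space of dimension at most $\ell_j$. The number of classes is at most $1+\log_2I_j$. It is also at most the number of draws, which is less than $\kappa_j$ by Lemma~\ref{lem:size}. The rank bound follows.

For the error, fix a position $\mat{i}$. For $j\le m$, let $S_j=S_j(i_j)$ and $B_j=B_j(i_j)$ be the sets of Lemma~\ref{lem:select} in mode $j$. For $j>m$, let $B_j=\{i_j\}$. Let $\ten{E}_j$ be the tensor whose mode-$j$ unfolding is the residual $\mat{E}$ used in mode $j$, and define
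\[
\begin{aligned}
\phi_j(\mat{i})={}&4\,\big\|\ten{E}_j[S_1\times\dots\times S_{j-1}\times B_j\times B_{j+1}\times\dots\times B_d]\big\|_F^2\\
&+4\ell_j\big\|\ten{E}_j[S_1\times\dots\times S_{j-1}\times S_j\times B_{j+1}\times\dots\times B_d]\big\|_F^2 .
\end{aligned}
\]
We claim that
\begin{equation}\label{eqn:claim}
\phi_j(\mat{i})<1\ \text{ for all } j\le m\quad\Longrightarrow\quad\tenh{X}[\mat{i}]=\ten{X}[\mat{i}].
\end{equation}

Assume the left side of~\eqref{eqn:claim}. We first show that $\ten{Z}=\ten{X}$ on $B_1\times\dots\times B_d$. Consider the telescoping sum
\[
\ten{Z}-\ten{X}=\sum_{j=1}^m\big(\ten{X}\times_j(\mat{\Pi}_j-\mat{I})\big)\bigtimes_{j'<j}\mat{\Pi}_{j'}
\]
at a position $\mat{b}\in B_1\times\dots\times B_d$. By Lemma~\ref{lem:select}(b), row $b_{j'}$ of $\mat{\Pi}_{j'}$ is supported on $S_{j'}$. So in each channel, the $j$-th term is a linear combination of entries $((\mat{\Pi}_j-\mat{I})\mat{X}_{(j)})_{b_jc}$, where the column $c$ has its indices in $S_{j'}$ for $j'<j$ and in $B_{j'}$ for $j'>j$. For such a column, the left side of the inequality in Lemma~\ref{lem:select}(b) is at most $\phi_j(\mat{i})<1$. All these entries therefore vanish, and $\ten{Z}[\mat{b}]=\ten{X}[\mat{b}]$. In particular, $\ten{Z}[\mat{i}]=\ten{X}[\mat{i}]$.

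Next, we show that the block containing $\mat{i}$ is not overwritten. Let $P$ be a polynomial of degree at most $q$ that vanishes on the records of $\ten{X}$. For $\mat{u}_j\in\mb{R}^{I_j}$, define
\[
F(\mat{u}_1,\dots,\mat{u}_m)=P\Big(\sum_{s_1,\dots,s_m}u_{1,s_1}\cdots u_{m,s_m}\,\ten{X}[s_1,\dots,s_m,i_{m+1},\dots,i_d]\Big).
\]
This is a polynomial of degree at most $q$ in each $\mat{u}_j$ separately. If $\mat{u}_j$ is row $b_j$ of $\mat{\Pi}_j$ for each $j$, its value is $P(\ten{Z}[b_1,\dots,b_m,i_{m+1},\dots,i_d])$. By the previous paragraph, this value is zero when $b_j\in B_j$ for all $j$. Applying Lemma~\ref{lem:select}(a) to one argument at a time, we find that it is also zero when each $b_j$ lies in the class of $i_j$. Thus $P$ vanishes on every record of $\ten{Z}$ in the block of $\mat{i}$. Since $P$ was arbitrary, the block is kept, and~\eqref{eqn:claim} follows.

By~\eqref{eqn:claim}, $\dist(\ten{X},\tenh{X})\le\sum_{j\le m}\sum_{\mat{i}}\phi_j(\mat{i})$. Fix a position $\mat{v}$, and count the positions $\mat{i}$ for which $\mat{v}$ lies in the first product set in the definition of $\phi_j(\mat{i})$. This number is
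\[
\prod_{j'<j}\#\{i:v_{j'}\in S_{j'}(i)\}\prod_{j\le j'\le m}\#\{i:v_{j'}\in B_{j'}(i)\}.
\]
The factors are independent. By Lemma~\ref{lem:select}(c), the expectation is at most $K/(\ell_1\cdots\ell_{j-1})$, where $K=\prod_{j'\le m}2\kappa_{j'}$. For the second product set, the corresponding bound is $K/(\ell_1\cdots\ell_j)$. The tensor $\ten{E}_j$ is deterministic, so Theorem~\ref{thm:gs} gives
\[
\mb{E}\sum_{\mat{i}}\phi_j(\mat{i})\le\frac{8K\|\ten{E}_j\|_F^2}{\ell_1\cdots\ell_{j-1}}\le\frac{16K\Delta_j^2(\ten{X})}{12^{j-1}}.
\]
Summing over $j$, and using $16\cdot\frac{12}{11}<18$ and~\eqref{eqn:delta}, completes the proof.
\end{proof}

If $\ten{X}$ is $\Sigma$-valued for a set $\Sigma$ of degree $q$, then so is $\tenh{X}$. For finite $\Sigma\subset\mb{Z}^k$, inequality~\eqref{eqn:equiv} turns the theorem into a bound in the Frobenius norm. We state the binary case, in which $q=2$ and $\kappa_j\le2\ell_j^2$.

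\begin{corollary}\label{cor:binary}
If $\ten{X}\in\{0,1\}^{I_1\times\dots\times I_d}$, then Algorithm~\ref{alg:main} with $q=2$ returns a binary tensor $\tenh{X}$ of rank at most $\ell_j\min\{2\ell_j^2,1+\log_2I_j\}$ in each mode $j\le m$, where $\ell_j=\lceil6r_j\log_2(4r_j)\rceil$, and
\[
\mb{E}\,\|\ten{X}-\tenh{X}\|_F\le5\Big(\prod_{j=1}^m2\ell_j\Big)\|\ten{X}-\Xopt\|_F .
\]
\end{corollary}

For comparison, the bound in~\cite[Section 5]{msk} contains a factor of about $2\sqrt{(r_j+p)I_j}$ for each mode, where $p$ is the oversampling parameter, and only the core is binary. Here the factor for each mode is $\Ot(r_j)$ and the whole approximation is binary. By Lemma~\ref{lem:maxvol}, it can still be stored with a binary core.

Theorem~\ref{thm:main} can be used in two ways when all target ranks equal $r$. With $m=d$, all ranks are $\Ot(r^{q+1})$ and the error factor is $\Ot(r^{qd})$. With $m=d-1$, the error factor is $\Ot(r^{q(d-1)})$. The rank in mode $d$ is then at most $k$ times the product of the other ranks, so it is still polynomial in $r$.

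\subsection{Variants}\label{ssec:variants}
\begin{description}
\item[1. Sparsity.] Suppose that $\ten{X}$ has a zero record. Replace a block of $\tenh{X}$ by zero whenever this does not increase $\dist(\ten{X},\tenh{X})$. All conclusions of Theorem~\ref{thm:main} continue to hold. In addition, the number of wrong records is now at most the number of nonzero records of $\ten{X}$. Hence $\tenh{X}$ has at most twice as many nonzero records as $\ten{X}$.

\item[2. Exponential ranks.] In each mode $j\le m$, group together the indices at which the matrix $\mat{C}$ has equal rows. There are at most $(2M+1)^{2r_j}$ groups, and the vectors that are constant on each group include the range of $\mat{C}$. Form blocks from these groups, and replace each record by the mean of its block. This applies an orthogonal projector in each mode, so by~\cite[Theorem 5.1]{sthosvd} the squared error is at most $\sum_j\|\ten{E}_j\|_F^2$. Using a uniformly random record of the block in place of the mean doubles the squared error in expectation. We obtain a tensor made of records of $\ten{X}$, with ranks at most $(2M+1)^{2r_j}$ and squared error at most $4m\|\ten{X}-\Xopt\|_F^2$.
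\end{description}

\section{Lower bounds}\label{sec:lower}
In this section, we show that the exponents in Theorem~\ref{thm:main} cannot be improved by any method. Both lower bounds start from the same tensor.

\subsection{Test tensors}\label{ssec:test}
Index each of the $d$ modes by the words in $[n]^t$. For $s\in[t]$, let $y_s(\mat{i})=1$ if the $d$ words $i_1,\dots,i_d$ all have the same $s$-th letter, and let $y_s(\mat{i})=0$ otherwise. Put $z=y_1+\dots+y_t$. If $\mat{i}$ is uniformly random, the $y_s$ are independent, each with mean $p=n^{-(d-1)}$.

Let $\chi_{s,\alpha}$ be the indicator vector of the words whose $s$-th letter is $\alpha$. The span of these $tn$ vectors contains the constants and every fiber of $z$. Let $f:\mb{R}\to\mb{R}^k$ be a polynomial map of degree $D\ge1$. Every fiber of the tensor with records $f(z(\mat{i}))$ is a linear combination of entrywise products of $D$ of the vectors $\chi_{s,\alpha}$. Therefore
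\begin{equation}\label{eqn:testrank}
f(z)\ \text{ has rank at most }(tn)^D\text{ in each of the $d$ modes.}
\end{equation}

The extremal constraint set is
\[
\Sigma_{q,D}=\big\{(v,v^2,\dots,v^D,w,vw):\ v\in\{0,\dots,qD-1\},\ w\in\{0,1\}\big\}\subset\mb{Z}^{D+2}.
\]
It has degree $q$ whenever $q\ge2$. Indeed, it is defined by the quadratic equations $x_{a+1}=x_1x_a$ for $1\le a<D$, $x_{D+1}^2=x_{D+1}$ and $x_{D+2}=x_1x_{D+1}$, together with $\prod_{v=0}^{qD-1}(x_1-v)=0$. In the last equation, each power of $x_1$ can be replaced by a product of at most $q$ of the variables $x_1,\dots,x_D$.

\subsection{The error factor}
In this subsection $d=m+1$, and $\mb{E}$ without a subscript is the average over positions. The variance of $z$ is about $tp$. The following lemma shows that a \emph{bounded} tensor of low rank has much smaller covariance with $z$, although $z$ itself has low rank.

\begin{lemma}\label{lem:cov}
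Let $\ten{G}$ be a tensor on $([n]^t)^{m+1}$ with entries in $[-1,1]$ and rank at most $R$ in the modes $1,\dots,m$, where $R\ge2$. Then
\[
\big|\mb{E}[\ten{G}\,(z-tp)]\big|\le16m\lceil m\log_2R\rceil^2\,p .
\]
\end{lemma}
\begin{proof}
Consider the real polynomial
\[
g(\theta)=\mb{E}\Big[\ten{G}\prod_{s=1}^t\big(1-\theta+\theta y_s/p\big)\Big],\qquad\text{for which}\qquad g'(0)=\frac{\mb{E}[\ten{G}\,(z-tp)]}{p}.
\]
For $\theta\in[0,1]$, the product is nonnegative and has mean one, so $|g(\theta)|\le1$. We claim that
\begin{equation}\label{eqn:disc}
|g(\theta)|\le R^m\qquad\text{for all complex }\theta\text{ with }|\theta|\le\tfrac1{2m}.
\end{equation}

Fix such a $\theta$. Let $\zeta$ be a random point on the unit circle with density $1+2\,\mathrm{Re}\big(\bar\theta\sum_{a=1}^m\zeta^a\big)\ge0$ with respect to normalized arc length. Then $\mb{E}_\zeta\,\zeta^a=\theta$ for $1\le a\le m$. Hence $\mb{E}_\zeta\,h(\zeta)=(1-\theta)h(0)+\theta h(1)$ for every polynomial $h$ of degree at most $m$. Let $\mat{J}$ be the $n\times n$ matrix with all entries $1/n$. The matrix $\mat{T}_\zeta=\mat{J}+\zeta(\mat{I}-\mat{J})$ is unitary, and for any letters $\alpha_1,\dots,\alpha_{m+1}$,
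\begin{equation}\label{eqn:kernel}
\mb{E}_\zeta\prod_{j=1}^m n\mat{T}_\zeta(\alpha_j,\alpha_{j+1})=1-\theta+\theta n^m\,1[\alpha_1=\dots=\alpha_{m+1}].
\end{equation}
Take independent copies $\zeta_1,\dots,\zeta_t$ and put $\mat{T}=\mat{T}_{\zeta_1}\otimes\dots\otimes\mat{T}_{\zeta_t}$. Suppose first that $\ten{G}$ is an outer product of $m+1$ vectors with entries in $[-1,1]$, and let $\mat{D}_1,\dots,\mat{D}_{m+1}$ be the diagonal matrices formed from these vectors. Applying~\eqref{eqn:kernel} to each of the $t$ letters gives
\[
g(\theta)=\mb{E}_{\zeta_1,\dots,\zeta_t}\ n^{-t}\,\mat{1}^\top\mat{D}_1\mat{T}\mat{D}_2\mat{T}\cdots\mat{T}\mat{D}_{m+1}\mat{1}.
\]
All matrices in this product have spectral norm at most one, and $\|\mat{1}\|_2^2=n^t$, so $|g(\theta)|\le1$. By Lemma~\ref{lem:maxvol}, a general $\ten{G}$ is a sum of at most $R^m$ such outer products. This proves~\eqref{eqn:disc}.

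By Cauchy's estimate, the coefficient of $\theta^a$ in $g$ has absolute value at most $R^m(2m)^a$. Let $\tilde g$ be the truncation of $g$ at degree $b=\lceil m\log_2R\rceil\ge1$. On the interval $[0,\frac1{4m}]$, we have $|g-\tilde g|\le R^m2^{-b}\le1$, and therefore $|\tilde g|\le2$. Markov's inequality states that a real polynomial of degree at most $b$ that is bounded by $A$ on an interval of length $\lambda$ has derivative bounded by $2b^2A/\lambda$ on that interval. Thus $|g'(0)|=|\tilde g'(0)|\le16mb^2$.
\end{proof}

\begin{theorem}[Error lower bound]\label{thm:lower_err}
Let $\Sigma\subset\mb{Z}^k$ be finite, and let $f:\mb{R}\to\mb{R}^k$ be a polynomial map of degree $D$ with $f(0)\ne f(1)$ and $f(0),\dots,f(u)\in\Sigma$, where $u\ge1$. Let $d=m+1\ge2$. There are constants $c,C>0$, depending only on $\Sigma,f,u,d$, with the following property. For all integers $R\ge2$ and $r\ge C(\log_2R)^{4D}$, there is a $\Sigma$-valued tensor $\ten{X}$ with $d$ modes such that
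\[
\|\ten{X}-\ten{Y}\|_F^2>c\,\frac{r^{um/D}}{(\log_2R)^{2ud}}\,\|\ten{X}-\Xopt\|_F^2
\]
for every $\ten{Y}$ with records in the convex hull of $\Sigma$ and rank at most $R$ in the modes $1,\dots,m$. This holds even if $\Xopt$ is required to have rank at most $r$ in all $d$ modes.
\end{theorem}
\begin{proof}
Choose an affine function $\psi:\mb{R}^k\to\mb{R}$ with $\psi(f(0))=0$ and $\psi(f(1))=1$. Let $A\ge1$ be an integer with $|\psi|\le A$ on $\Sigma$. Set
\[
t=64Am\lceil m\log_2(R+1)\rceil^2,\qquad n=\lfloor r^{1/D}/t\rfloor .
\]
If $C$ is large enough, then $n\ge12At$, and so $tp\le1/(12A)$. Let $\ten{X}$ equal $f(z)$ where $z\le u$, and $f(0)$ elsewhere. By~\eqref{eqn:testrank}, the tensor $f(z)$ has rank at most $r$ in every mode. Since $\Pr(z=v)\le(tp)^v/v!$,
\begin{equation}\label{eqn:optsmall}
n^{-td}\|\ten{X}-\Xopt\|_F^2\le\sum_{v>u}\|f(v)-f(0)\|_2^2\,\frac{(tp)^v}{v!}\le C_1(tp)^{u+1},
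\end{equation}
where $C_1$ depends only on $f$.

Apply $\psi$ to each record to obtain $\ten{F}=\psi(\ten{X})$ and $\ten{G}=\psi(\ten{Y})$. Both are bounded by $A$. The tensor $\ten{F}$ equals $0$ where $z=0$ and equals $1$ where $z=1$. We have $\Pr(z=1)\ge tp(1-tp)$ and $\mb{E}[z\,1_{z\ge2}]\le\mb{E}[z(z-1)]\le(tp)^2$. Therefore
\[
\mb{E}[\ten{F}\,(z-tp)]\ge tp(1-tp)^2-A(tp)^2\ge tp(1-3Atp)\ge\tfrac34tp .
\]
The tensor $\ten{G}$ has rank at most $R+1$ in the modes $1,\dots,m$. Lemma~\ref{lem:cov}, applied to $\ten{G}/A$, and the choice of $t$ give $\mb{E}[\ten{G}\,(z-tp)]\le tp/4$. Since $\mb{E}(z-tp)^2\le tp$, the Cauchy--Schwarz inequality yields
\[
\mb{E}(\ten{F}-\ten{G})^2\ge\frac{(tp/2)^2}{tp}=\frac{tp}4 .
\]
Hence $n^{-td}\|\ten{X}-\ten{Y}\|_F^2\ge c_1tp$, where $c_1>0$ depends only on $\psi$. The theorem follows from this bound and~\eqref{eqn:optsmall}, because $n\ge r^{1/D}/(2t)$ gives $1/(tp)=n^m/t\ge2^{-m}r^{m/D}/t^{d}$, and $t$ is at most a constant times $(\log_2R)^2$.
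\end{proof}

By~\eqref{eqn:equiv}, the same bound holds for $\dist(\ten{X},\ten{Y})$, with a smaller constant, when $\ten{Y}$ is $\Sigma$-valued. We use three choices of $f$.
\begin{itemize}
\item For $\Sigma_{q,D}$, take $f(v)=(v,\dots,v^D,0,0)$ and $u=qD-1$. The exponent per mode is $q-1/D$.
\item For $\{0,\dots,M\}$, take $f(v)=v$ and $u=M$. The exponent per mode is $M$.
\item For $\{0,1\}$, take the ``not all equal'' polynomial $f(v)=v(3-v)/2$ of~\cite{ns} and $u=3$. The exponent per mode is $3/2$.
\end{itemize}
The second choice also has a consequence for real data. After rescaling, and since $M$ is arbitrary, it shows that tensors with entries in $[0,1]$ do not in general have approximations with entries in $[0,1]$ whose ranks and error factor are both polynomial in $r$.

\subsection{The rank}
We now take $d=2$ and $m=1$, and allow an arbitrary error factor $K$, which may depend on $r$.

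\begin{theorem}[Rank lower bound]\label{thm:lower_rank}
Let $q,D\ge2$ and $\Sigma=\Sigma_{q,D}$. There is a constant $c>0$ such that, for all large $r$ and all $K>0$, some $\Sigma$-valued tensor $\ten{X}$ with two modes has the following property. Every $\Sigma$-valued $\ten{Y}$ with $\dist(\ten{X},\ten{Y})\le K\|\ten{X}-\Xopt\|_F^2$ satisfies
\[
\rank(\mat{Y}_{(1)})\ge c\,r^{\,q+1-1/D}.
\]
For $\Sigma=\{0,\dots,M\}$, the same statement holds with the bound $c\,r^{M+1}$.
\end{theorem}
\begin{proof}
Let $t=qD$ and $k=D+2$. Let $n$ be the largest integer with $2(tn)^D\le r$, and put $h=n^{D-1}$. For a matrix $\mat{W}\in\{0,1\}^{h\times h}$ to be chosen, define a tensor $\ten{L}$ with rows and columns indexed by $[n]^t\times[h]$ by
\[
\ten{L}[(a,\beta),(b,\beta')]=\big(z,z^2,\dots,z^D,\ w_{\beta\beta'},\ z\,w_{\beta\beta'}\big),\qquad z=z(a,b).
\]
By~\eqref{eqn:testrank}, the mode-$1$ fibers of the first $D$ channels span a space of dimension at most $(tn)^D$. Those of the last two channels lie in the span of the $tnh\le(tn)^D$ products of a vector $\chi_{s,\alpha}$ with a coordinate vector of $\mb{R}^h$. Hence $\rank(\mat{L}_{(1)})\le r$. The records of $\ten{L}$ lie in $\Sigma$ except in the diagonal blocks $a=b$, where $z=t$. All diagonal blocks equal one $h\times h\times k$ tensor $\ten{L}_0$.

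First, we choose $\mat{W}$ so that $\ten{L}_0-\ten{Y}_0$ has rank greater than $c_1h$ in mode $1$ for every $\Sigma$-valued $\ten{Y}_0$. A record of this difference has the form
\[
\boldsymbol{\delta}=(t-v,\ \dots,\ t^D-v^D,\ w-w',\ tw-vw'),\qquad 0\le v<t,
\]
where $w$ is an entry of $\mat{W}$. Since $\delta_1\ne0$ and $\delta_1w=\delta_{D+2}-(t-\delta_1)\delta_{D+1}$, the difference determines $\mat{W}$. Its unfolding is an $h\times kh$ integer matrix with entries in $[-t^D,t^D]$. A matrix of rank $\rho$ is determined by the positions and contents of $\rho$ rows and $\rho$ columns that meet in a nonsingular submatrix. So the number of possible differences of rank at most $c_1h$ is at most
\[
2^{(k+1)h}\,(2t^D+1)^{c_1(k+1)h^2}.
\]
For a small constant $c_1>0$ and large $h$, this is less than $2^{h^2}$. A suitable $\mat{W}$ therefore exists.

Next, we force $\ten{Y}$ to be exact below the diagonal. Number the words from $1$ to $N=n^t$, and let $\mu$ be a large integer. Repeat each row $(a,\beta)$ of $\ten{L}$ exactly $\mu^a$ times, and each column $(b,\beta')$ exactly $\mu^{N-b}$ times. The rank does not change, and each record of block $(a,b)$ now occurs $\mu^{N+a-b}$ times. Obtain $\ten{X}$ by replacing the records with $a=b$ by $\mat{0}\in\Sigma$. Then $\|\ten{X}-\Xopt\|_F^2\le\Gamma\mu^N$, where $\Gamma$ does not depend on $\mu$. We take $\mu>K\Gamma$.

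Let $\ten{Y}$ be as in the statement. Pick one copy of each row and each column, uniformly and independently. A given position with $a>b$ is picked with probability at most $\mu^{-N-1}$. The expected number of picked positions with $a>b$ at which $\ten{Y}$ differs from $\ten{X}$ is thus at most $K\Gamma/\mu<1$. So $\ten{Y}$ has a subtensor $\ten{Y}'$ that agrees with $\ten{L}$ on all blocks with $a>b$. The unfolding of $\ten{L}-\ten{Y}'$ is block triangular, so its rank is at least the sum of the ranks of its diagonal blocks. Consequently,
\[
r+\rank(\mat{Y}_{(1)})\ge N\cdot c_1h=c_1n^{qD+D-1}.
\]
Since $n$ is at least a constant times $r^{1/D}$, the first claim follows.

For $\Sigma=\{0,\dots,M\}$, take $t=M+1$, $n=\lfloor r/t\rfloor$, $h=1$ and $\ten{L}=z$. Each diagonal block is the number $M+1\notin\Sigma$, so it contributes rank one. The same argument gives $r+\rank(\mat{Y}_{(1)})\ge n^{M+1}$.
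\end{proof}

Taking $D$ large in both theorems, and appending modes of size one in the second, gives the optimality of Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:sharp}
For all $q,d\ge2$ and $\varepsilon>0$, there are a finite set $\Sigma\subset\mb{Z}^k$ of degree $q$ and a number $\delta>0$ such that, for all large $r$, the following hold for $\Sigma$-valued approximation of $\Sigma$-valued tensors with $d$ modes.
\begin{enumerate}
\item[(a)] With ranks at most $r^{q+1-\varepsilon}$, no error factor independent of the mode sizes can be guaranteed.
\item[(b)] With ranks at most $2^{r^\delta}$, the error factor $r^{q(d-1)-\varepsilon}$ cannot be guaranteed.
\end{enumerate}
\end{corollary}

Part (b) and Theorem~\ref{thm:main} locate a threshold. For error factors slightly above $r^{q(d-1)}$, polynomial ranks always suffice. For error factors slightly below it, ranks exponential in a power of $r$ can be necessary. Table~\ref{tab:exp} summarizes the exponents.

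\begin{table}[!ht]\centering
\caption{Exponents of $r$, up to logarithmic factors. The rank exponent is for error factors independent of the mode sizes. The error exponent is per compressed mode, for $m=d-1$ and polynomial ranks. In the first row, the lower bounds are suprema over $\Sigma$.}\label{tab:exp}
\medskip
\begin{tabular}{l|cc|cc}
 & \multicolumn{2}{c|}{Rank} & \multicolumn{2}{c}{Error factor}\\
Constraint set & lower & upper & lower & upper\\ \hline
Finite $\Sigma\subset\mb{Z}^k$ of degree $q$ & $q+1$ & $q+1$ & $q$ & $q$\\
$\{0,\dots,M\}$ & $M+1$ & $M+2$ & $M$ & $M+1$\\
$\{0,1\}$ & $2$ & $3$ & $3/2$ & $2$
\end{tabular}
\end{table}

\section{Conclusion}
We have shown that a low-rank Tucker approximation of integer data can inherit every polynomial equation of degree $q$ satisfied by the records of the data. The ranks and the error factor are polynomial in the target rank and independent of the size of the tensor, and their exponents are optimal for each degree. The guarantee is informative when the relative squared error of the best real approximation is below an inverse power of $r$, and Theorem~\ref{thm:lower_err} shows that such a restriction is unavoidable. Two questions remain open. The exact exponents for a fixed alphabet such as $\{0,1\}$ are determined only within the ranges of Table~\ref{tab:exp}. Also, our results are theoretical, and we have not developed or tested an implementation whose cost is proportional to the number of nonzeros.

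\end{document}
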